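\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\widehat{\mathbb{E}}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tz}{\tilde z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact ELBO of the Bernoulli Variational Autoencoder:\\ no spurious maxima and recovery of the latent dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bernoulli $\beta$-VAE with an affine decoder and an input-independent encoder covariance, trained on $N\ge d$ binary vectors of length $d$ from a logistic model with $k$ factors. We use the exact objective and do not constrain the parameters. For $d^{o(1)}\le\beta\le d^{1-o(1)}$ and at least $Cd/\beta$ latent units, we prove that with high probability every local maximum is global. For narrower nets, one nearly inactive unit certifies that a local maximum is global. The maximum is unique up to rotation, has exactly $k$ active units and estimates the true decoder. The range of $\beta$ is optimal up to the factors $d^{o(1)}$. Once the inactive units are deleted, gradient flow at $\beta=1$ reaches the global maximum of the ordinary ELBO with $k$ units.
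\end{abstract}

\section{Introduction}

The Variational Autoencoder (VAE) of \citet{KW} is trained by local optimization of a non-concave objective, the evidence lower bound (ELBO). Training often switches off some latent units, and the number of remaining units is read as the dimension of the data. This raises two questions. Does training find the global maximum, and is the dimension it reports correct?

We answer both questions for binary data from a logistic factor model. The ELBO of a Bernoulli VAE has no closed form, even for an affine decoder. \citet{S20} therefore replace it by a quadratic lower bound, which a principal component analysis (PCA) maximizes. From this bound they derive an initialization, an architecture whose encoder covariance does not depend on the input, and a rule for the latent dimension. We keep an input-independent covariance and analyse the ELBO itself, with a weight $\beta$ on the Kullback--Leibler term \citep{Hig}.

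There are three contributions:
\begin{enumerate}
\item We show that a sufficiently wide Bernoulli $\beta$-VAE has only one local maximum, up to rotation.
\item We show that this maximum has exactly the true number of active units, for nearly the largest possible range of $\beta$. The maximum of the quadratic bound can have too many.
\item We obtain a two-stage training scheme for the global maximum of the ordinary ELBO in the true dimension. It needs neither that dimension nor a special initialization.
\end{enumerate}

The closest results concern Gaussian observations, where the objective has a closed form. \citet{Luc} show that the linear Gaussian VAE has no spurious local maxima. \citet{Nak} give conditions under which variational Bayesian PCA finds the true dimension. To our knowledge, neither kind of statement was known for the exact ELBO of a VAE with a non-conjugate likelihood.

Section \ref{sec:back} reviews earlier work, section \ref{sec:res} states the results and section \ref{sec:con} lists what remains open. All proofs are in the supplementary material.

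\section{Background and related work}\label{sec:back}

\subsection{Related work: Logistic PCA}

Logistic PCA fits a low-rank matrix of logits to binary data; see for example \citet{Lee}. \citet{Dav} and \citet{CLZ} prove error bounds for global optimizers under bounds on the parameters. \citet{CL} select the rank with an information criterion. \citet{CX} and \citet{HG} study non-convex estimation from a good starting point.

Global results for factorized objectives are given by \citet{Zhu}, \citet{Zha} and \citet{MZ}. They start from a convex function of the matrix that is strongly convex, at least along low-rank directions. The logistic loss has this property only where the logits are bounded.

Our proof borrows several ideas from the literature on low-rank matrices. Testing the Hessian along an unused column is the argument of \citet{Jou}. Counting sign patterns of low-rank matrices follows \citet{Sre}, and comparing two factorizations after an optimal rotation follows \citet{Ge}. Our use of leverage scores to control $\ell_1$ norms is related to row sampling \citep{CP}.

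\subsection{Related work: Autoencoder}

For Gaussian observations and an affine decoder, \citet{Dai} and \citet{Luc} reduce the VAE to the probabilistic PCA of \citet{TB}. \citet{WZ} determine the collapsed units for every $\beta$. \citet{S21} extend the quadratic approximation to exponential dispersion families and describe pruning for the approximate objective. \citet{DF} treat the exact objective for general likelihoods and find the value of $\beta$ above which the completely collapsed point is locally stable.

\subsection{Comparison of the quadratic bound and the exact ELBO}

Let $x_1,\dots,x_N\in\{0,1\}^d$ be the observations and $\kappa$ the number of latent units. The encoder maps $x_i$ to $Z_i=\mu_i+\Sigma^{1/2}\xi$ with $\xi\sim\Nor(0,I_\kappa)$. The decoder forms the logits $\eta_i=WZ_i+b$ and applies the sigmoid $\sigma$. With $\ell(x,\eta)=\log(1+e^\eta)-x\eta$, the negative $\beta$-ELBO is
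\begin{equation}\label{eq:F}
F_\beta(W,b,\mu,\Sigma)=\frac1N\sum_{i=1}^N\Big[\sum_{j=1}^d\E\,\ell(x_{ij},\eta_{ij})+\frac\beta2\big(|\mu_i|^2+\tr\Sigma-\log\det\Sigma-\kappa\big)\Big].
\end{equation}
We minimize it over all $W\in\R^{d\times\kappa}$, $b\in\R^d$, $\mu_i\in\R^\kappa$ and $\Sigma\succ0$. As in \citet{Dai} and \citet{S20}, the encoder means are arbitrary. The common covariance is trained, whereas \citet{S20} freeze it. The function $F_\beta$ is invariant under orthogonal maps of the latent space, which we call rotations.

The bound of \citet{S20} replaces the curvature $\sigma'(\eta)$ of $\ell$ by $1/4$. The exact curvature vanishes for large logits, and a huge logit of the correct sign adds almost nothing to the reconstruction loss. A unit may therefore memorize a few coordinates or a few observations. Moreover, \eqref{eq:F} does not become convex when written in terms of $WW^T$. These are the obstacles to applying the results above.

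\section{Theoretical results}\label{sec:res}

We first state the data model and the two main theorems. We then turn to training and to the size of the latent space.

\subsection{Assumptions and global optimality}

We assume that the $x_{ij}$ are independent with
\[
x_{ij}\sim Bern\big(\sigma(\eta^*_{ij})\big),\qquad \eta_i^*=W^*z_i+b^*,\qquad z_i\in\R^k .
\]
The factors $z_i$ are fixed and normalized by $\sum_iz_i=0$ and $\frac1N\sum_iz_iz_i^T=I_k$. One number $\Lambda\ge3$ measures the regularity of the model:
\begin{equation}\label{eq:A}
\max_{i,j}|\eta^*_{ij}|\le\log\Lambda,\qquad W^{*T}W^*\succeq\frac d\Lambda I_k,\qquad 1\le k\le\Lambda,\qquad d\le N\le e^\Lambda .
\end{equation}
This covers data generated by a Bernoulli VAE. Let $k$ be fixed, let the entries of $W^*$ and $b^*$ be bounded, let the eigenvalues of $W^{*T}W^*$ be of order $d$, and let $d\le N\le d^{O(1)}$. For standard normal factors, after empirical normalization, \eqref{eq:A} holds with probability tending to one for $\Lambda=\exp(O(\sqrt{\log d}))=d^{o(1)}$. For bounded factors we can take $\Lambda=O(\log d)$. The logits need not be small.

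A \emph{second-order point} is a critical point of $F_\beta$ with positive semidefinite Hessian. Every local maximum of the ELBO is one. The number of \emph{active units} of a critical point is the rank of $W$. After a rotation, each remaining unit has decoder weights zero and posterior exactly $\Nor(0,1)$; see Lemma \ref{lem:crit}.

Throughout, $C_0$ is a sufficiently large absolute constant,
\[
\eps:=\Lambda^{-C_0},
\]
and $d\ge1/\eps$. \emph{All results hold on one event of probability at least $1-1/N$, simultaneously for all $\beta$ and $\kappa$.}

\begin{theorem}\label{thm:wide}
Let $1/\eps\le\beta\le\eps d$ and $\kappa>k$.
\begin{enumerate}
\item[(i)] $F_\beta$ has a global minimizer, unique up to rotation. It has exactly $k$ active units, and these form the minimizer of Theorem \ref{thm:k}.
\item[(ii)] Every second-order point with $\lambda_{\max}(\Sigma)\ge1/2$ is a global minimizer.
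\item[(iii)] If $\kappa\ge C_0d/\beta$, every second-order point is a global minimizer.
\end{enumerate}
\end{theorem}

The second theorem concerns the true dimension and includes the ordinary ELBO, $\beta=1$. Let $F^*=\frac1N\sum_{i,j}\ell(x_{ij},\eta^*_{ij})$.

\begin{theorem}\label{thm:k}
Let $1\le\beta\le\eps d$ and $\kappa=k$. The set $\{F_\beta\le F^*+\sqrt\eps\,d\}$ is compact and contains exactly one critical point up to rotation, the global minimizer. After a rotation it satisfies, with an absolute constant $C$,
\begin{equation}\label{eq:rate}
\frac1d\|W-W^*\|_F^2+\frac1d|b-b^*|^2+\frac1N\sum_i|\mu_i-z_i|^2\le\Lambda^C\Big(\frac1d+\frac{\beta^2}{d^2}\Big).
\end{equation}
\end{theorem}

The term $1/d$ is the order of the error in estimating $z_i$ when the decoder is known.

The key to Theorem \ref{thm:wide} is a property of all critical points. A strongly active unit needs a curvature-weighted logit variance of about $\beta$, summed over the coordinates. A single Bernoulli coordinate can supply only a bounded amount (Lemma \ref{lem:crit}). Hence every such unit is spread over many coordinates, which prevents it from memorizing noise. This takes the place of a bound on the parameters.

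\subsection{Training of the Bernoulli VAE}

\begin{corollary}\label{cor}
Let $1/\eps\le\beta\le\eps d$ and $\kappa\ge C_0d/\beta$. Consider the following scheme.
\begin{enumerate}
\item Find any second-order point of $F_\beta$ and delete its inactive units.
\item Starting there, run gradient flow on $F_1$.
\end{enumerate}
Exactly $k$ units remain after the first stage. The second stage converges to the set of global maximizers of the ordinary ELBO with $k$ units.
\end{corollary}

For $\beta=\eps d$, a latent space of size $\lceil C_0/\eps\rceil$ suffices. In the examples above this is $d^{o(1)}$, so the net is still a narrow bottleneck.

Theorem \ref{thm:wide} remains true if $\Sigma$ is restricted to be diagonal (section \ref{app:rest}). Parts (ii) and (iii) also apply to an encoder network wherever the Jacobian of $(\mu_1,\dots,\mu_N)$ with respect to its weights is surjective. A second-order point in the weights is then one of \eqref{eq:F}. This is the case if the last hidden layer maps the observations to linearly independent vectors.

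\subsection{Optimal latent space size}

By Theorem \ref{thm:wide}(ii), a trained net certifies its own size. If one unit of a local maximum has posterior variance at least $1/2$, the number of active units is $k$. The range of $\beta$ cannot be enlarged by much.

\begin{prop}\label{prop}
Let $\kappa>k$. If $0<\beta\le1-1/\Lambda$, no second-order point has exactly $k$ active units. If $\beta>d$, global minimizers have no active unit.
\end{prop}

The quadratic bound behaves differently. Its maximizer keeps one unit for each eigenvalue of the sample covariance of $x$ above $\beta/4$ \citep{S20,S21}. Take $k=1$, normal factors and $b^*=0$, and let half of the weights equal $1$ and the others equal $2$. The functions $1$, $\sigma(z)$ and $\sigma(2z)$ are linearly independent, so the covariance has two eigenvalues of order $d$. The bound thus keeps at least two units whenever $\kappa\ge2$ and $\beta/d\to0$. In the range of Theorem \ref{thm:wide}, the exact ELBO keeps one.

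\section{Conclusion and possible extensions}\label{sec:con}

For data from a logistic factor model, a sufficiently wide Bernoulli $\beta$-VAE has a single local maximum up to rotation, and this maximum has the true dimension. We have not optimized $C_0$, so the results are asymptotic in nature, and we give no bound on the number of training steps. For $\kappa>k$, the range $1\le\beta<\Lambda^{C_0}$ remains open. So do input-dependent encoder covariances and non-affine decoders.

\appendix
\section{Supplementary Material}

\subsection{Notation and the noise}

The letter $C$ denotes absolute constants that do not depend on $C_0$. We write $A\lesssim B$ for $A\le\Lambda^CB$, and $c$ denotes positive numbers with $c\gtrsim1$. We write $A\ll B$ or $A=o(B)$ for $|A|\lesssim\eps^{1/C}B$. These symbols are used finitely often, so for large $C_0$ every $o(B)$ below is smaller than every $cB$. Note that $k,\log N\lesssim1$ and $1/d\ll1$.

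The index $i$ refers to observations, $j$ to coordinates and $l$ to latent units. We write $\av$ for the average over $i$ and suppress $i$ under it; $\E$ is the expectation over $\xi$. The Euclidean and Frobenius norms are $|\cdot|$. For arrays $y=(y_{ij})$, and likewise for scalar or vector functions of $i$, put
\[
\ip y{y'}=\av\,y^Ty',\qquad\|y\|^2=\ip yy,\qquad\|y\|_\op=\sup_{f\in\R^N,\,\|f\|\le1}|\av fy| .
\]
Let $p=\sigma(\eta^*)$, $e=x-p$, $\tz_i=(1,z_i)$ and $\theta_j^*=(b_j^*,w_j^*)$, where $w_j^*$ is a row of $W^*$. By \eqref{eq:A} we have $|\theta^*_j|,|z_i|\lesssim1$ and $2\gamma\le p_{ij}\le1-2\gamma$, where $\gamma=1/(4\Lambda)$.

The rows of $W$ are $w_j$ and its columns are $W_l$. Each $\eta_{ij}$ is normal with mean $m_{ij}=w_j^T\mu_i+b_j$ and variance $v_j=w_j^T\Sigma w_j$. Put
\[
\delta=m-\eta^*,\quad r_{ij}=x_{ij}-\E\sigma(\eta_{ij}),\quad h_{ij}=\E\sigma'(\eta_{ij}),\quad\bar h_j=\av h_j,\quad H=\diag(\bar h_j).
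\]
The \emph{wrong-signed part} of an array is $y_{ij}^-=\max\{0,(1-2x_{ij})y_{ij}\}$. With the usual positive and negative parts $y_\pm$ we have, entrywise,
\begin{equation}\label{eq:wrong}
y^-=(1-p)y_++py_--ey\ge2\gamma|y|-ey .
\end{equation}
Let $\varphi(s)=s^2/(1+|s|)$, a convex function. Our measure of error is
\[
D=\sum_jD_j,\qquad D_j=\av\big[\min(\delta_j^2+v_j,1)+\varphi(\delta_j^-)\big].
\]
Finally, let $\tau(s)=\int_0^s\exp(-\gamma^2u^2/2)\,du$, applied entrywise. It is $1$-Lipschitz and $|\tau(s)|\lesssim\min(|s|,1)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/N$ the following hold.
\begin{enumerate}
\item[(a)] $|\ip e{\tau(y)-\tau(y')}|\lesssim\sqrt n\,\|\tau(y)-\tau(y')\|+1$ for all $n\ge1$ and all arrays $y,y'$ of rank at most $n$.
\item[(b)] $|\av f\alpha^Te|\lesssim|\alpha|\,\av|f|+N^{-1/2}|\alpha|_1\|f\|$ for all $\alpha\in\R^d$, $f\in\R^N$. In particular $\|e\|_\op\lesssim1$.
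\item[(c)] $|\av e_j\tz|\lesssim N^{-1/2}$ for all $j$, $|W^{*T}e_i|\lesssim\sqrt d$ for all $i$, and $\big|\|e\|^2-\sum_j\av\sigma'(\eta_j^*)\big|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $n\le d$. Any $P\ge q$ real polynomials of degree at most two in $q$ variables have at most $(CP/q)^q$ sign vectors in $\{-1,0,1\}^P$ \citep{War,PR}. Round $\tau(y)$ down to multiples of $N^{-2}$. The result is determined by the signs of at most $CN^5$ quadratic polynomials in the $n(N+d)$ entries of a factorization of $y$. So there are at most $\exp(CnN\log N)$ rounded arrays. For fixed $u$, Hoeffding's inequality bounds the probability of $|\ip eu|>s\|u\|$ by $2\exp(-2Ns^2)$. Take $s=C\sqrt{n\log N}$ and a union bound over $n$ and over differences of rounded arrays. Rounding changes both sides of (a) by $\lesssim1$.

(b) Hoeffding's inequality and a union bound give, for all index sets $I,J$,
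\[
\Big|\sum_{i\in I,j\in J}e_{ij}\Big|\lesssim\sqrt{|I||J|(|I|+|J|)}\le|I|\sqrt{|J|}+|J|\sqrt{|I|}.
\]
Split $\alpha$ and $f$ into positive and negative parts and integrate over their level sets. For $\alpha\ge0$ we have $\int_0^\infty\#\{\alpha>s\}ds=|\alpha|_1$ and $\int_0^\infty\sqrt{\#\{\alpha>s\}}\,ds\le C\sqrt{\log N}\,|\alpha|$, and likewise for $f$.

Part (c) is Hoeffding's inequality with a union bound.
\end{proof}

We work on this event from now on. The rest of the argument is deterministic.

\begin{lemma}\label{lem:point}
For every entry, with $\omega=(1+\gamma^2v)^{-1/2}$,
\begin{equation}\label{eq:P}
r\delta-hv\le\ell(x,\eta^*)-\E\ell(x,\eta)\le e\,\tau(\omega\delta)-c\big[\min(\delta^2+v,1)+\varphi(\delta^-)\big].
\end{equation}
If $v\le1$, then also
\begin{equation}\label{eq:P2}
r\delta\le e\,\tau(\delta)-c\min(\delta^2,1)+\Lambda^Cv\min(|\delta|,1).
\end{equation}
\end{lemma}

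\begin{proof}
Let $g(s)=\ell(x,\eta^*)-\ell(x,\eta^*+s)$. We claim that
\begin{equation}\label{eq:g}
(x-\sigma(\eta^*+s))s\le g(s)\le e\,\tau(s)-c[\min(s^2,1)+\varphi(s^-)].
\end{equation}
The first inequality is concavity of $g$. For the second, let $x=1$ by symmetry, so that $e=1-p\ge2\gamma$. For $s<0$ we have
\[
g(s)=es-\int_s^0(p-\sigma(\eta^*+u))du\le e\,\tau(s)-c\varphi(s).
\]
For $s\ge0$ we have $g'(s)=e/(1+p(\exp(s)-1))\le e/(1+\gamma s)^2$, so $g(s)\le es/(1+\gamma s)$. It remains to note that
\[
\int_0^t\exp(-u^2/2)du-\frac t{1+t}\ge C^{-1}\min(t^2,1)\qquad(t\ge0).
\]
Indeed, the derivative of the left side is positive on $(0,2]$ and behaves like $2t$ near $0$, and the integral exceeds $1.19$ for $t\ge2$. This proves \eqref{eq:g}.

Now put $s=\eta-\eta^*\sim\Nor(\delta,v)$ and take expectations. By Gaussian integration by parts the left side becomes $r\delta-hv$. Further, $\E\tau(s)=\tau(\omega\delta)$, $\E\min(s^2,1)\ge C^{-1}\min(\delta^2+v,1)$ and $\E\varphi(s^-)\ge\varphi(\delta^-)$. This gives \eqref{eq:P}.

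For \eqref{eq:P2}, use \eqref{eq:g} with $s=\delta$. Since $|\sigma''(u)|\le\exp(-|u|)$, we have $|\E\sigma(\eta)-\sigma(m)|\le Cv\exp(-|m|)\le C\Lambda v\exp(-|\delta|)$.
\end{proof}

\subsection{Analysing the critical points}

In this section $\beta>0$ is arbitrary. Put $\rho=\tr(I-\Sigma)$ and $n=\rho+1$.

\begin{lemma}\label{lem:crit}
Every critical point satisfies
\begin{equation}\label{eq:stat}
W^Tr_i=\beta\mu_i,\qquad\av r=0,\qquad\av r\mu^T=HW\Sigma,\qquad\Sigma^{-1}=I+W^THW/\beta .
\end{equation}
Hence $\av\mu=0$, $\av\mu\mu^T=I-\Sigma$ and $\ip rm=\sum_j\bar h_jv_j=\beta\rho$. Moreover:
\begin{enumerate}
\item[(a)] $\bar h_jv_j\le C\min(v_j,1)$ and $h_{ij}v_j\lesssim\min(v_j,1)$. In particular $\beta\rho\le C\min(D,d)$.
\item[(b)] $\av|r_j|\le C\bar h_j^{3/4}$ and $\sum_j(\av\delta_j^-)^2\lesssim D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivatives of $\E\ell(x,\eta)$ in $m$ and $v$ are $-r$ and $h/2$. This gives \eqref{eq:stat}, and the three identities follow by substitution. The equations for $(b,W)$ can also be written as
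\begin{equation}\label{eq:dec}
\av\E\big[(x_j-\sigma(\eta_j))(1,Z)\big]=0 .
\end{equation}
Fix $j$ and let $Y_i=(2x_{ij}-1)\eta_{ij}\sim\Nor(u_i,v)$ with $v=v_j$. Then \eqref{eq:dec} gives $\av\E[Y\sigma(-Y)]=0$.

(a) We show that $\bar h_j\le C\exp(-v/32)$. This suffices, since $h_{ij}\le\min(1,N\bar h_j)$. We may assume $v\ge1$. Suppose first that $u_i\le v/4$. The density $q$ of $Y_i$ then satisfies $q(y)\le\exp(y/2)q(-y)$ for $y>0$. Therefore $h_{ij}\le2P(Y_i\le0)$ and
\[
-\E[Y_i\sigma(-Y_i)]=\int_0^\infty y\sigma(y)\big(q(-y)-\exp(-y)q(y)\big)dy\ge C^{-1}P(Y_i\le-1).
\]
Also $q(-y-1)\ge\exp(-2)q(-y)$ for $0\le y\le1$, so $P(Y_i\le0)\le CP(Y_i\le-1)$. Thus $h_{ij}+C\,\E[Y_i\sigma(-Y_i)]\le0$. If $u_i>v/4$, the same expression is at most a constant times $\E\exp(-Y_i/4)\le\exp(-v/32)$. Now average over $i$.

(b) We have $\av\E[Y_-\sigma(-Y)]=\av\E[Y_+\sigma(-Y)]\le C\av\E\,\sigma'(Y)^{3/4}\le C\bar h_j^{3/4}$. The first claim follows from $|r_{ij}|=\E\sigma(-Y_i)$ and $\sigma(-y)\le C(\sigma'(y)+y_-\sigma(-y))$. Next, $\av m_j^-\le\av\E Y_-\le C$, so $\av\delta_j^-\lesssim1$. Hence $(\av\delta_j^-)^2\lesssim\varphi(\av\delta_j^-)\le D_j$.
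\end{proof}

After a rotation, $W^THW=\beta\diag(t_l)$ with $t_1\ge t_2\ge\dots\ge0$. Then $\Sigma_{ll}=1/(1+t_l)$, the components $\mu_l$ are orthogonal with $\av\mu_l^2=t_l/(1+t_l)$, and $\rho=\sum_lt_l/(1+t_l)$. If $t_l=0$, then $W_l=0$ and $\mu_l=0$. Let $\delta^{(s)}$ arise from $\delta$ by removing the terms $W_l\mu_l$ with $t_l\le2^{-s}$. For $s\ge0$ it has rank $\lesssim2^sn$, and
\begin{equation}\label{eq:layer}
\av(\delta_j-\delta_j^{(s)})^2\le2^{-s}v_j .
\end{equation}

\begin{lemma}\label{lem:first}
Consider a critical point.
\begin{enumerate}
\item[(a)] For each $j$ let $\omega_j=(1+\gamma^2v_j)^{-1/2}$; if $v_j\le1$, the choice $\omega_j=1$ is also allowed. Then $|\ip e{\one_I\tau(\omega\delta)}|\lesssim\sqrt{nD}+1$ for every set $I$ of observations.
\item[(b)] $D\lesssim\ip r{\eta^*}_++n$.
\item[(c)] At a second-order point with $\lambda_{\max}(\Sigma)\ge1/2$,
\[
|\av r\tz^T|^2\lesssim\beta,\qquad\|r\|_\op^2\lesssim\beta+D,\qquad D\lesssim\sqrt{\beta d}+n .
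\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|\tau(\omega\delta)\|^2\lesssim D$. Since $\omega_j^2v_j\lesssim\min(v_j,1)$, \eqref{eq:layer} gives $\|\tau(\omega\delta)-\tau(\omega\delta^{(s)})\|^2\lesssim2^{-s}D$. Telescope along $0,\delta^{(0)},\dots,\delta^{(S)},\delta$ with $S=\lceil\log_2d\rceil$, noting that $\delta$ has rank at most $2^S$. The factors $\one_I$ and $\omega$ do not increase ranks. By Lemma \ref{lem:noise}(a), each step contributes $\lesssim\sqrt{nD}+1$.

(b) Sum \eqref{eq:P}. The left side is $\ip r\delta-\beta\rho=-\ip r{\eta^*}$. Now use (a).

(c) Choose $l$ with $t_l\le1$. Move $W_l$ in a direction $\alpha\in\R^d$ and $\mu_l$ in a direction $f\in\R^N$. The second derivative of $F_\beta$ is
\begin{equation}\label{eq:hess}
\av\E\sum_j\sigma'(\eta_j)(\alpha_jZ_l+W_{jl}f)^2-2\av f\alpha^Tr+\beta\|f\|^2\ge0 .
\end{equation}
Use $\sigma'\le1/4$ and $\av\E Z_l^2=1$, and take $\alpha=2\av fr$. This gives
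\[
2|\av fr|^2\le\av(\beta+2s)f^2,\qquad s_i=\sum_jh_{ij}W_{jl}^2 .
\]
Since $\av s=\beta t_l\le\beta$ and $|\tz_i|\lesssim1$, the first claim follows. The second follows from $s_i\le2\sum_jh_{ij}v_j\lesssim D$. The first claim gives $|\ip r{\eta^*}|\lesssim\sqrt{\beta d}$, and (b) yields the third.
\end{proof}

\begin{lemma}\label{lem:row}
At a critical point, let $Y$ be an invertible affine image of $Z$, and write $\eta_j=\theta_j^T(1,Y)$. Suppose $\av\E|Y-Y^*|\ll1$, where $Y_i^*=(z_i,\xi_{k+1},\dots,\xi_\kappa)$. Then $|\theta_j-(\theta^*_j,0)|\ll1$ and $\bar h_j\gtrsim1$ for every $j$.
\end{lemma}

\begin{proof}
Put $u=\theta_j-(\theta_j^*,0)$, $s=\eta_j-\eta_j^*$ and $s^*=u^T(1,Y^*)$. Then $\av\E|s-s^*|\ll1+|u|$. Under $\av\E$, the variable $s^*$ has second moment $|u|^2$ and fourth moment $\lesssim|u|^4$. Hence $\av\E|s|\ge c|u|-o(1)$. By Jensen's inequality,
\[
c\,\varphi(\av\E|s|)\le\av\E(\sigma(\eta_j)-p_j)s=\av\E\,e_js-\av\E(x_j-\sigma(\eta_j))s .
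\]
The first term on the right is $o(1+|u|)$ by Lemma \ref{lem:noise}(c). In the second, \eqref{eq:dec} lets us replace $s$ by $(w_j^*,0)^T(Y-Y^*)$, so this term is $o(1)$. As $\varphi$ grows linearly, we get first $|u|\le1$, and then $\av\E|s|\ll1$ and $|u|\ll1$. In particular $|s|\le1$ with probability at least $1/2$, so $\bar h_j\gtrsim1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:k}}

\begin{lemma}\label{lem:unique}
Let $\kappa=k$ and $1\le\beta\le\eps d$. Up to rotation there is at most one critical point with $D\ll d$. It satisfies \eqref{eq:rate} and has $k$ active units.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform closeness.} We show that, after a rotation,
\begin{equation}\label{eq:close}
\max_j|(b_j,w_j)-\theta_j^*|\ll1,\qquad\max_i|\mu_i-z_i|\ll1 .
\end{equation}
By Markov's inequality, all but $o(d)$ coordinates have $D_j\ll1$; call them good. Choose a set $S$ of $k$ good coordinates that maximizes $|\det W_S^*|$. By Cramer's rule, each good $w_j^*$ is a combination of the rows of $W^*_S$ with coefficients in $[-1,1]$. Since the sum of $w_j^*w_j^{*T}$ over good $j$ is $\succeq cdI$, it follows that $|(W_S^*)^{-1}|\lesssim1$. Define
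\[
Y=(W_S^*)^{-1}(\eta_S-b_S^*)=:AZ+a,\qquad y_i=\E Y_i=z_i+(W^*_S)^{-1}\delta_{iS}.
\]
Then $\E|Y_i-y_i|^2\ll1$, and $|y_i-z_i|\ll1$ for all but $o(N)$ observations. Over any $N-o(N)$ of these, the second moment matrix of $(1,y_i)$ is $I+o(1)$. Under $\av\E$ the vector $Z$ has mean $0$ and covariance $I$. So $a=\av y$ and $AA^T=\operatorname{Cov}Y\succeq I/2$. Write $\eta_j=\theta_j^T(1,Y)$.

For good $j$ we have $(\theta_j-\theta_j^*)^T(1,y_i)=o(1)$ on such a set of observations, so $|\theta_j-\theta_j^*|\ll1$. Now take any $i$ and put $u=y_i-z_i$. For good $j$ we get $\delta_{ij}=w_j^{*T}u+o(1+|u|)$. By \eqref{eq:wrong}, \eqref{eq:A} and Lemma \ref{lem:noise}(c),
\[
\sum_j\delta_{ij}^-\ge2\gamma|W^*u|_1-e_i^TW^*u-o(d)(1+|u|)\ge cd|u|-o(d).
\]
Since $\sum_j\av\delta_j^-\lesssim\sqrt{dD}\ll d$, we obtain $\av|y-z|\ll1$. Lemma \ref{lem:row} now gives $|\theta_j-\theta_j^*|\ll1$ for all $j$, and hence $v_j\ll1$.

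By stationarity, $y_i$ minimizes the convex function
\[
u\mapsto\sum_j\E\ell\big(x_{ij},\theta_j^T(1,u)+\sqrt{v_j}\,\xi_1\big)+\tfrac\beta2|A^{-1}(u-a)|^2 .
\]
Its gradient at $z_i$ is $-W^{*T}e_i+o(d)=o(d)$. Its Hessian is $\succeq cdI$ on a ball of radius $c$ around $z_i$. Thus $|y_i-z_i|\ll1$ for all $i$. It follows that $a=o(1)$ and $AA^T=I+o(1)$. After a rotation $A=I+o(1)$, which proves \eqref{eq:close}.

By \eqref{eq:close} and \eqref{eq:stat}, $W$ has rank $k$, and
\[
\delta_{ij}=o(1),\qquad h_{ij}\gtrsim1,\qquad|\Sigma|\lesssim\beta/d,\qquad v_j\lesssim\beta/d,\qquad\|r\|_\op\le\|e\|_\op+\|r-e\|\ll\sqrt d .
\]

\emph{Step 2: comparison.} Let $(W',b',\mu',\Sigma')$ be either a second such critical point or $(W^*,b^*,z,0)$; in the latter case $r'=e$. As $\av\mu\mu'^T=I+o(1)$, rotating the first point by a matrix $I+o(1)$ makes $\av\mu\mu'^T$ symmetric and preserves \eqref{eq:close}. Write $\Delta$ for the difference between the unprimed and primed values of a quantity, and $^\circ$ for their mean. Put
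\[
E^2=|\Delta W|^2+|\Delta b|^2+d\|\Delta\mu\|^2 .
\]
We have $\Delta m=\Delta W\mu^\circ+W^\circ\Delta\mu+\Delta b$ and $\av\Delta\mu\,\mu^{\circ T}=-\Delta\Sigma/2$. Expanding the square gives $\|\Delta m\|\lesssim E$ and $E^2\lesssim\|\Delta m\|^2+d|\Delta\Sigma|^2$. The function $\E\sigma(\eta)$ has slope $\gtrsim1$ in the mean between $m$ and $m'$, and it is $1$-Lipschitz in the variance. So $-\ip{\Delta r}{\Delta m}\ge c\|\Delta m\|^2-|\Delta v|\|\Delta m\|$. Together,
\begin{equation}\label{eq:comp}
E^2\lesssim|\ip{\Delta r}{\Delta m}|+|\Delta v|^2+d|\Delta\Sigma|^2 .
\end{equation}

Suppose both points are critical. From $\Delta\Sigma=-\Sigma\,\Delta(W^THW)\,\Sigma'/\beta$ and the definitions of $v$ and $\bar h$,
\[
\sqrt d\,|\Delta\Sigma|\lesssim\tfrac\beta d\big(|\Delta W|+|\Delta\bar h|\big),\quad|\Delta v|\lesssim\tfrac\beta d|\Delta W|+\sqrt d\,|\Delta\Sigma|,\quad|\Delta\bar h|\lesssim\|\Delta m\|+|\Delta v| .
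\]
As $\beta\ll d$, this gives $|\Delta\bar h|\lesssim E$, and then $\sqrt d|\Delta\Sigma|$, $|\Delta v|$ and $|\Delta(HW\Sigma)|$ are all $o(E)$. Subtracting the equations \eqref{eq:stat} of the two points yields
\[
\ip{\Delta r}{\Delta m}=\beta\|\Delta\mu\|^2+\tr\big(\Delta W^T\Delta(HW\Sigma)\big)-2\ip{r^\circ}{\Delta W\Delta\mu}.
\]
Each term is $o(E^2)$, the last one because $\|r^\circ\|_\op\ll\sqrt d$. So \eqref{eq:comp} forces $E=0$, and then $\Delta\Sigma=0$.

Suppose the primed point is the truth. Then $\Delta m=\delta$ has rank at most $2k+1$, and $|\ip e\delta|\lesssim E$ by $\|e\|_\op\lesssim1$. By \eqref{eq:stat},
\[
|\ip r\delta|=\big|\beta\ip\mu{\Delta\mu}+\tr(\Delta W^THW\Sigma)-\ip r{\Delta W\Delta\mu}\big|\le\Lambda^C\beta E/\sqrt d+o(E^2).
\]
The last two terms in \eqref{eq:comp} are $\lesssim\beta^2/d$. Hence $E^2\lesssim1+\beta^2/d$, which is \eqref{eq:rate}.
\end{proof}

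\begin{proof}[Proof of Theorem \ref{thm:k}]
For all $\kappa$ and $\beta>0$, the sublevel sets of $F_\beta$ are compact. Indeed, the Kullback--Leibler term confines $(\mu,\Sigma)$ to a compact set with $\Sigma\succ0$. The loss of coordinate $j$ is at least $\av\E\eta_j^-$. This function is continuous and positively homogeneous in $(b_j,w_j)$. It is positive for $(b_j,w_j)\ne0$, because coordinate $j$ takes both values by Lemma \ref{lem:noise}(c). So $(b,W)$ is bounded too.

Let $\kappa=k$. The point $(W^*,b^*,z,I/d)$ has $F_\beta-F^*\lesssim\beta\le\eps d$. So the set in the theorem contains a global minimizer. At any of its points, \eqref{eq:P} and Lemma \ref{lem:noise}(a) for rank $2k+1$ give
\[
\sqrt\eps\,d\ge F_\beta-F^*\ge cD-\Lambda^C(\sqrt D+1).
\]
Thus $D\ll d$, and Lemma \ref{lem:unique} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wide}}

Let $1/\eps\le\beta\le\eps d$. Consider a second-order point with $\lambda_{\max}(\Sigma)\ge1/2$, rotated so that $W^THW=\beta\diag(t_l)$. Lemma \ref{lem:first}(c) and $n\lesssim1+D/\beta$ give
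\begin{equation}\label{eq:rough}
D\lesssim\sqrt{\beta d}\ll d,\qquad n^2\lesssim d/\beta\le\eps N .
\end{equation}

\paragraph{Step 1: large logits of the correct sign.}
The error $D$ does not control the size of these logits, so we bound them separately. Put $y=H^{1/2}\delta^{(0)}$. By \eqref{eq:layer} and Lemma \ref{lem:crit},
\begin{equation}\label{eq:y}
\|H^{1/2}\delta-y\|^2\le\beta\rho\lesssim D,\qquad\sum_j(\av y_j^-)^2\lesssim D .
\end{equation}
Let $P$ be the orthogonal projection onto the span of the vectors $H^{1/2}W_l$ with $t_l>1$. These vectors are orthogonal, and there are at most $2n$ of them. Lemma \ref{lem:crit}(a) gives the leverage bound
\begin{equation}\label{eq:lev}
P_{jj}=\sum_{l:\,t_l>1}\frac{\bar h_jW_{jl}^2}{\beta t_l}\le\frac{2\bar h_jv_j}\beta\le\frac C\beta .
\end{equation}
Moreover $(I-P)y_i=M\tz_i$ for a matrix $M$ that does not depend on $i$.

Put $\pi=\eps^{1/4}$. Let $R$ be the $\lceil\pi N\rceil$-th largest of the norms $|y_i|$, and let $I_0=\{i:|y_i|>R\}$. Then $|I_0|\le\pi N$. Set $\chi_i=R/|y_i|$ on $I_0$ and $\chi_i=1$ elsewhere. Then $\|\chi y\|\le R$ and $\Gamma:=\av\chi\tz\tz^T=I+o(1)$. We claim that
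\begin{equation}\label{eq:a}
|a|^2\lesssim D,\qquad\text{where }a_j=\av\chi|y_j| .
\end{equation}
Let $\Pi$ project onto the span of all $y_i$, which has dimension $\lesssim n$. From $|y_{ij}|\le\Pi_{jj}^{1/2}|y_i|$ we get $|y_i|\le\sum_j\Pi_{jj}^{1/2}|y_{ij}|$. Therefore
\begin{equation}\label{eq:R}
\pi R\le\av\chi|y|\lesssim\sqrt n\,|a| .
\end{equation}
Also $M=(I-P)\av(\chi y\tz^T)\Gamma^{-1}$, so $|M|\lesssim|a|$. Multiply \eqref{eq:wrong} by $a_j\chi_i$, average over $i$ and sum over $j$. With \eqref{eq:y} this gives
\[
2\gamma|a|^2\le\Lambda^C|a|\sqrt D+\sum_ja_j\av\chi e_j(M\tz)_j+\sum_ja_j\av\chi e_j(Py)_j .
\]
The middle term is $o(|a|^2)$, since $|\av\chi e_j\tz|\lesssim\pi+N^{-1/2}$. The last term equals $\sum_{j'}\av(\chi y_{j'})\,\alpha_{j'}^Te$, with the vectors $\alpha_{j'}=(a_jP_{jj'})_j$. They satisfy $|\alpha_{j'}|_1\le|a|P_{j'j'}^{1/2}$ and, by \eqref{eq:lev}, $\sum_{j'}|\alpha_{j'}|^2=\sum_ja_j^2P_{jj}\lesssim|a|^2/\beta$. By Lemma \ref{lem:noise}(b), the Cauchy--Schwarz inequality, \eqref{eq:R} and \eqref{eq:rough}, the last term is
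\[
\lesssim\sum_{j'}\Big(|\alpha_{j'}|a_{j'}+\frac{|\alpha_{j'}|_1\|\chi y_{j'}\|}{\sqrt N}\Big)\lesssim\frac{|a|^2}{\sqrt\beta}+|a|R\sqrt{\frac nN}\lesssim|a|^2\Big(\frac1{\sqrt\beta}+\frac n{\pi\sqrt N}\Big)\ll|a|^2 .
\]
This proves \eqref{eq:a}.

\paragraph{Step 2: $D\lesssim\beta$.}
Regress $\mu$ and $\delta$ on $\tz$ with the weights $\chi$:
\[
\tilde B=\av(\chi\mu\tz^T)\Gamma^{-1},\qquad\tilde\Omega=\av(\chi\delta\tz^T)\Gamma^{-1},\qquad\hat\mu_i=\tilde B\tz_i .
\]
Let $B$ and $\Omega$ consist of the last $k$ columns of these matrices. Then
\begin{equation}\label{eq:reg}
\delta=W(\mu-\hat\mu)+\tilde\Omega\tz,\qquad G:=WB=W^*+\Omega .
\end{equation}
Since $\av\mu\mu^T\preceq I$, the spectral norm of $\tilde B$ is at most $1+o(1)$. Hence $|\hat\mu_i|\lesssim1$ and $\ip\mu{\hat\mu}=\tr(B^T\av\mu z^T)\le k+o(1)$. As $\eta^*=W\hat\mu+b-\tilde\Omega\tz$, the equations \eqref{eq:stat} give
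\begin{equation}\label{eq:key}
\ip r{\eta^*}\le\beta k+o(\beta)+|\ip r{\tilde\Omega\tz}| .
\end{equation}
By \eqref{eq:y} and \eqref{eq:a}, $|H^{1/2}\tilde\Omega|^2\lesssim D$. Let $J_0=\{j:D_j>1/2\}$. Then $|J_0|\le2D\ll d$, and $\bar h_j\gtrsim1$ outside $J_0$. With \eqref{eq:A} and \eqref{eq:reg} it follows that
\begin{equation}\label{eq:G}
G^THG\succeq cdI .
\end{equation}

For a set $I$ of observations put $q_j=|\av\one_Ir_j\tz|$ and $Q_I=\sum_jq_j^2$. Lemma \ref{lem:crit}(b) gives $q_j\lesssim\bar h_j^{3/4}$, so $q_j^2/\bar h_j\lesssim q_j^{2/3}$. We use this on $J_0$. By H\"older's inequality, $\sum_jq_j^2/\bar h_j\lesssim Q_I+D^{2/3}Q_I^{1/3}$. Thus
\begin{equation}\label{eq:int}
|\ip{\one_Ir}{\tilde\Omega\tz}|\lesssim D^{1/2}Q_I^{1/2}+D^{5/6}Q_I^{1/6}.
\end{equation}
Write $Q$ for the value of $Q_I$ when $I$ contains all observations. Lemma \ref{lem:first}(c) gives $Q\lesssim\beta$. By Lemma \ref{lem:first}(b), \eqref{eq:key} and \eqref{eq:int},
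\[
D\lesssim\beta+D^{1/2}\beta^{1/2}+D^{5/6}\beta^{1/6}+D/\beta .
\]
Therefore
\begin{equation}\label{eq:mid}
D\lesssim\beta,\qquad n\lesssim1,\qquad\|r\|_\op^2\lesssim\beta .
\end{equation}
In particular, the noise terms of Lemma \ref{lem:first}(a) are $\lesssim\sqrt\beta\ll\beta$.

\paragraph{Step 3: the first $k$ units reproduce the factors.}
We begin with the observations in $I_0$. By \eqref{eq:mid}, $Q_{I_0}\lesssim\beta\pi\ll\beta$. So \eqref{eq:stat}, \eqref{eq:reg}, \eqref{eq:P} and \eqref{eq:int} give
\[
\beta\ip{\one_{I_0}\mu}{\mu-\hat\mu}=\ip{\one_{I_0}r}{\delta-\tilde\Omega\tz}\le\av\one_{I_0}\sum_jh_jv_j+o(\beta)\le o(\beta).
\]
The last step uses $\sum_jh_{ij}v_j\lesssim\beta$, from Lemma \ref{lem:crit}(a). Since $|\mu-\hat\mu|^2\le2\mu^T(\mu-\hat\mu)+|\hat\mu|^2$, we get $\|\one_{I_0}(\mu-\hat\mu)\|\ll1$.

Outside $I_0$ we have $|y_i|^2\le R^2\lesssim\beta/\pi^2$. By \eqref{eq:y} and \eqref{eq:reg},
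\[
\beta\sum_lt_l\|\one_{I_0^c}(\mu_l-\hat\mu_l)\|^2=\|\one_{I_0^c}H^{1/2}(\delta-\tilde\Omega\tz)\|^2\lesssim\beta/\pi^2 .
\]
As $B$ has spectral norm at most $2$, \eqref{eq:G} implies $t_k\gtrsim d/\beta\ge1/\eps$. Let the subscript $[k]$ denote the first $k$ units. We conclude that $\|\mu_{[k]}-\hat\mu_{[k]}\|\ll1$. Now $\hat\mu_{[k]}$ is affine in $z$, and $\mu_{[k]}$ has mean zero and second moment matrix $I+o(1)$. So there is an orthogonal matrix $O$ with
\begin{equation}\label{eq:top}
\|\mu_{[k]}-Oz\|\ll1 .
\end{equation}
By \eqref{eq:stat}, $|\av r\mu_{[k]}^T|^2\le\sum_{l\le k}\beta t_l/(1+t_l)^2\ll\beta$. With \eqref{eq:top}, \eqref{eq:mid} and $\av r=0$, this gives $Q\ll\beta$. So \eqref{eq:key} and \eqref{eq:int} improve to
\begin{equation}\label{eq:key2}
\ip r{\eta^*}\le\beta k+o(\beta).
\end{equation}

\paragraph{Step 4: the other units are weak.}
Let $J=\{j:v_j>\sqrt\eps\}$. Then $|J|\le D/\sqrt\eps\ll d$ and $\sum_{j\notin J}v_j^2\le\sqrt\eps D\ll\beta$. Sum \eqref{eq:P} over $j\in J$ and \eqref{eq:P2} over $j\notin J$. The last term of \eqref{eq:P2} contributes $o(\beta)$ by the Cauchy--Schwarz inequality. Using $\ip r\delta=\sum_j\bar h_jv_j-\ip r{\eta^*}$ and \eqref{eq:key2}, we find
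\begin{equation}\label{eq:budget}
\sum_{j\notin J}\bar h_jv_j+c\sum_{j\in J}\min(v_j,1)+c\sum_j\av\min(\delta_j^2,1)\le\beta k+o(\beta).
\end{equation}
The first sum alone nearly reaches this bound. To see this, put $K=\beta B^T\Sigma^{-1}B=\beta B^TB+G^THG\succeq cdI$, and let $g_j$ be the rows of $G$. From $\Sigma\succeq B(B^T\Sigma^{-1}B)^{-1}B^T$ we get $v_j\ge\beta g_j^TK^{-1}g_j$. Hence
\[
\sum_{j\notin J}\bar h_jv_j\ge\beta k-\beta\tr\Big[K^{-1}\Big(\beta B^TB+\sum_{j\in J}\bar h_jg_jg_j^T\Big)\Big]\ge\beta k-\Lambda^C\beta\,\frac{\beta+|J|+D}d=\beta k-o(\beta).
\]
So the second and third sums in \eqref{eq:budget} are $o(\beta)$. By Lemma \ref{lem:crit}(a), $\beta\rho=\sum_j\bar h_jv_j\le\beta k+o(\beta)$. Since $t_k\gtrsim1/\eps$, this means
\begin{equation}\label{eq:rest}
\sum_{l>k}\frac{t_l}{1+t_l}\ll1 .
\end{equation}
Further, $|r_{ij}-e_{ij}|\le\min(|\delta_{ij}|,1)+\min(v_j,1)$. So $\|r-e\|^2\ll\beta$, and with $\|e\|_\op\lesssim1$ we obtain
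\begin{equation}\label{eq:rsmall}
\|r\|_\op^2\ll\beta .
\end{equation}

\paragraph{Step 5: the other units vanish.}
By \eqref{eq:top}, \eqref{eq:rest} and $t_k\gtrsim1/\eps$, Lemma \ref{lem:row} applies to $Y=(O^TZ_{[k]},Z_{k+1},\dots,Z_\kappa)$. Thus $\bar h_j\gtrsim1$ for every $j$, and so $|W_l|^2\lesssim\beta t_l$. By \eqref{eq:stat} and \eqref{eq:rsmall},
\[
\beta^2\frac{t_l}{1+t_l}=\av(W_l^Tr)^2\le\|r\|_\op^2|W_l|^2\ll\beta^2t_l .
\]
For $l>k$ we have $t_l\le1$, so this forces $t_l=0$. The first $k$ units therefore form a critical point for $\kappa=k$ with $D\ll d$. By Lemma \ref{lem:unique} it is the minimizer of Theorem \ref{thm:k}.

\paragraph{Step 6: global optimality.}
If $\kappa\ge C_0d/\beta$, Lemma \ref{lem:crit}(a) gives $\rho\le\kappa/2$ at every critical point, and hence $\lambda_{\max}(\Sigma)\ge1/2$. Global minimizers exist by compactness and are second-order points. So for such $\kappa$ they equal the minimizer of Theorem \ref{thm:k}, extended by inactive units and rotated. Adding inactive units does not change $F_\beta$, so every problem with fewer units embeds in this one. Thus the minimal value and the minimizers, apart from inactive units, are the same for all $\kappa\ge k$. This proves (i). Steps 1 to 5 now give (ii) and (iii). \qed

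\subsection{The remaining statements}\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\kappa\ge C_0/\eps>k$. By Theorem \ref{thm:wide}, the first stage returns the minimizer of $F_\beta$ with $k$ units. There $F_1\le F_\beta\le F^*+\sqrt\eps\,d$. The gradient flow of $F_1$ stays in this compact sublevel set and approaches its critical points. By Theorem \ref{thm:k} these are the global minimizers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\beta\le1$, and take a second-order point with exactly $k$ active units. Then $n\le k+1$, and Lemma \ref{lem:first}(c) gives $D\ll d$. For an inactive unit, \eqref{eq:hess} reads $\alpha^TH\alpha-2\av f\alpha^Tr+\beta\|f\|^2\ge0$. Taking for $\alpha$ the $j$-th unit vector and $f=r_j/\beta$ gives $\av r_j^2\le\beta\bar h_j$. Let $V=\sum_j\av\sigma'(\eta_j^*)\gtrsim d$. By $D\ll d$ and Lemma \ref{lem:noise}(c), both $\|r\|^2$ and $\sum_j\bar h_j$ equal $V+o(d)$. Hence $\beta\ge1-o(1)>1-1/\Lambda$.

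Now let $\beta>d$, and draw $i$ uniformly. Let $\mathcal K$ be the average Kullback--Leibler term and $\mathcal H$ the sum of the entropies of the coordinates $x_{ij}$. The mutual information of $i$ and $Z_i$ is at most $\mathcal K$. The loss of coordinate $j$ is at least the conditional entropy of $x_{ij}$ given $Z_i$. So $F_\beta\ge\mathcal H+(\beta-d)\mathcal K$. The best collapsed point attains $\mathcal H$. Hence a minimizer has $\mathcal K=0$. Then $\Sigma=I$, and $W=0$ by \eqref{eq:stat}.
\end{proof}

\paragraph{Diagonal covariances.}
The proof of Theorem \ref{thm:wide} uses only \eqref{eq:stat} and the Hessian in $(W,\mu)$. At a second-order point of the diagonal problem, it is thus enough to show that $T=W^THW$ is diagonal. The equations for $W$ and $\mu$ give $T\Sigma=\beta\av\mu\mu^T$, which is symmetric. So $T_{ll'}=0$ if $\Sigma_{ll}\ne\Sigma_{l'l'}$. Otherwise, $F_\beta$ is constant along rotations of the $(l,l')$-plane. The Hessian is positive semidefinite, so the tangent of these rotations lies in its kernel. Hence the derivative of $\partial F_\beta/\partial\Sigma_{ll}$ along the rotation vanishes, and this derivative is $\pm T_{ll'}$.

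\end{document}
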